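\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}

\def\E{{\mathbb E}}
\def\Pr{{\mathbb P}}
\def\R{{\mathbb R}}
\def\Poi{{\mathcal P}}
\def\1{{\mathbf 1}}
\def\Er{{\mathrm{Er}}}
\def\Ex{{\mathrm{Ex}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{center}
{\Large {\sc Optimal accuracy of areal interpolation}\\
{\sc for count data on arbitrary designs}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

{\bf Abstract.}
Counts published on one partition of a region often have to be redistributed
to a finer one with the help of auxiliary variables. In a Poisson model with
two coefficients, Do, Thomas-Agnan and Vanhems showed that scaled Poisson
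regression asymptotically matches the predictor that knows the coefficients.
Their theorem concerns a truncated error and needs two conditions on the
design. We remove the truncation and both conditions. For every design, every
value of the coefficients and every target zone, the excess error of scaled
regression is within a universal factor of the local minimax excess error,
which we determine up to universal constants. This gives a necessary and
sufficient condition for the equivalence. With $p$ coefficients the worst case
factor has exact order $p^4$. Adding $p$ fictitious points to the source before
fitting reduces it to $p^2$, and no method has a smaller order on all designs.
When the coefficients are well determined, we obtain the exact leading term of
the excess error and prove that its constant cannot be improved.

\section{Introduction}

Numbers of inhabitants, dwellings or disease cases are usually released for
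administrative units, while users need them for smaller zones. Passing from the
former (the sources) to the latter (the targets) is a problem of areal
interpolation (Goodchild and Lam 1980). One may split each source count in
proportion to area, split it in proportion to an auxiliary variable, or fit a
Poisson regression at source level (Flowerdew et al.\ 1991).

The theory of the accuracy of these methods is short. Sadahiro (1999) studies
weighting rules in a stochastic model. Do, Thomas-Agnan and Vanhems (2015),
hereafter DTV, introduce a Poisson model in which the best predictor, called
composite, depends on two unknown coefficients. Estimating them gives the
scaled regression predictor. Their main result (Theorem 5.6 of the arXiv
version) is that its squared error, integrated over suitable events of
probability tending to one, approaches the error of the composite predictor.
They assume that the covariates of the sources stay bounded and that the
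smallest eigenvalue of their Gram matrix diverges. Later work develops richer
disaggregation models and assesses them on simulated or held-out data
(Arambepola et al.\ 2020, Wu et al.\ 2026, Villejo et al.\ 2026, Jobanputra
et al.\ 2026). To our knowledge the theorem of DTV has not been sharpened.

That theorem gives no rate and no bound on the untruncated error. It does not
cover a few heavily populated sources, or sources that fail to identify the
coefficients, and it does not say whether another method could come closer to
the composite predictor. We settle these questions for any number of auxiliary
variables. Like DTV, we take the targets to be nested in the sources.

Section \ref{model} describes the model, and section \ref{methods} the
predictors and the error criteria. Section \ref{finite} contains the main
result, Theorem \ref{main}, which bounds the excess error from above and below
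on every design. Theorem \ref{sharp} shows that its dependence on the number of
variables is exact. In section \ref{asympt} we find the leading term of the
excess error, prove its optimality and work out a toy example. The proofs are
gathered in the appendix.

\section{Count data with several auxiliary variables}\label{model}

The region $\Omega$ is divided into sources $S_1,\dots,S_n$, and each source
into finitely many targets. A target $T$ carries a known vector $z_T\in\R^p$.
For a union of targets $A$ we put $z_A=\sum_{T\subset A}z_T$ and
$\lambda_A(\theta)=z_A^\top\theta$. The coefficients range over a closed convex
polyhedron $\Gamma\subset\R^p$ on which all the $\lambda_T$ are nonnegative,
for instance $\R_+^p$ when the variables are nonnegative. Sources whose mean
vanishes on the whole of $\Gamma$ are discarded. The zones, the vectors $z_T$
and the set $\Gamma$ make up the {\bf design}.

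For an unknown $\gamma\in\Gamma$, the target counts are independent with
\[
Y_T\sim\Poi(\lambda_T(\gamma)),
\]
and only the vector $Y=(Y_1,\dots,Y_n)$ of source totals is observed. An index
$i$ stands for $S_i$, and a quantity written without its argument is evaluated
at $\gamma$. Throughout, $S$ is the source containing $T$. We suppose
$\lambda_S>0$, since otherwise there is nothing to allocate, and we write
\[
q_T(\theta)=\frac{\lambda_T(\theta)}{\lambda_S(\theta)},\qquad
m_S=\E(Y_S^2)=\lambda_S(1+\lambda_S).
\]

The auxiliary information model (AIM) of DTV has two effects, the area and one
variable $x\ge0$. It corresponds to $p=2$, $z_T=(|T|,x_T)$ and
$\gamma=(\alpha,\beta)\in\Gamma=\R_+^2$.

The letters $c$ and $C$ denote positive universal constants, which may change
from line to line. They depend neither on the design, nor on $\gamma$, nor on
$p$. We write $a\asymp b$ for $cb\le a\le Cb$.

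\section{Methods}\label{methods}
\subsection{Predictors}

A predictor of $Y_T$ is any function of $Y$. Given $Y$, the count $Y_T$ is
binomial with parameters $Y_S$ and $q_T$. If $\gamma$ were known, the best
choice would therefore be the composite predictor $\hat Y^C_T=q_TY_S$ of DTV.

For a vector of counts $y$, let $\hat\gamma(y)$ be a maximizer over $\Gamma$ of
\[
\ell(\theta;y)=\sum_i\{y_i\log\lambda_i(\theta)-\lambda_i(\theta)\},
\qquad 0\log0=0.
\]
A maximizer exists, because the possible vectors of source means form a closed
polyhedron on which $\ell$ is upper semicontinuous and tends to $-\infty$ at
infinity. When there are several, our results hold for any choice. Let $e_S$ be
the coordinate vector of the source $S$. For an integer $k\ge0$ define
\begin{equation}\label{pred}
\hat Y^{(k)}_T=q_T\big(\hat\gamma(Y+ke_S)\big)\,Y_S,
\end{equation}
with value zero if $Y_S=0$. The case $k=0$ is the scaled regression predictor
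(ScR). We call the case $k=p$ {\bf augmented scaled regression} (AScR): the
regression is fitted with $p$ fictitious points added to $S$, and the fitted
shares are used to split the true count $Y_S$. Both methods are pycnophylactic,
that is, their predictions add up to $Y_S$ on each source.

\subsection{Error criteria}

The error of a predictor is $\Er_T=\E(\hat Y_T-Y_T)^2$. The composite predictor
has error $\Er^C_T=\lambda_Sq_T(1-q_T)$. As it is a conditional expectation,
the {\bf excess error} of any other predictor is
\begin{equation}\label{excess}
\Ex_T=\Er_T-\Er_T^C=\E(\hat Y_T-q_TY_S)^2 .
\end{equation}
We write $\Ex_T(\theta)$ for this quantity when the true parameter is $\theta$.

No lower bound can hold at a single parameter, since a predictor may guess it.
We therefore compare methods on the set of parameters that the data cannot
reliably tell from $\gamma$. Let
\begin{align*}
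H^2(\theta,\gamma)&=\sum_i\Big(\sqrt{\lambda_i(\theta)}-\sqrt{\lambda_i(\gamma)}\Big)^2,\\
N_S(\gamma)&=\{\theta\in\Gamma:\ H(\theta,\gamma)\le1,\
\lambda_S/2\le\lambda_S(\theta)\le2\lambda_S\}.
\end{align*}
We measure the difficulty of the target $T$ by
\begin{equation}\label{Phi}
\Phi_T=m_S\,\omega_T^2,\qquad\text{where}\quad
\omega_T=\sup_{\theta\in N_S(\gamma)}|q_T(\theta)-q_T| .
\end{equation}

\section{Accuracy on an arbitrary design: finite distance assessment}
\label{finite}

The quantity $\omega_T$ is a Hellinger modulus of continuity in the sense of
Donoho and Liu (1991), localized at one parameter as in Cai and Low (2015). For
Poisson observations, Juditsky and Nemirovski (2009, 2018) construct nearly
minimax estimators of linear and linear-fractional functions, the risk being
the width of a confidence interval. Their estimators are built for a parameter
set given in advance and are judged by the worst case on that set. Here the
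relevant set $N_S(\gamma)$ is unknown, so one predictor has to be nearly
minimax on all these sets at once.

\subsection{General model}

\begin{theorem}\label{main}
The following statements hold for every design, every $\gamma\in\Gamma$ and
every target $T$.
\begin{itemize}
\item[(i)] For every integer $k\ge0$, the predictor \eqref{pred} satisfies
\[
\sup_{\theta\in N_S(\gamma)}\Ex^{(k)}_T(\theta)\le
C\,\frac{(p+k)^4}{(1+k)^2}\,\Phi_T .
\]
In particular,
\[
0\le\Er_T^{ScR}-\Er_T^C\le Cp^4\,\Phi_T,\qquad
0\le\Er_T^{AScR}-\Er_T^C\le Cp^2\,\Phi_T .
\]
\item[(ii)] With the infimum taken over all predictors, including those that
depend on $\gamma$,
\[
\frac{\Phi_T}{87}\le\inf_{\hat Y_T}\ \sup_{\theta\in N_S(\gamma)}\Ex_T(\theta)
\le4\,\Phi_T .
\]
\end{itemize}
\end{theorem}

The source means may be arbitrarily large or small, $\gamma$ may lie on the
boundary of $\Gamma$, and $\gamma$ need not be identifiable. Since the same
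quantity appears in (i) and (ii), we immediately get the exact range of
validity of the equivalence with the composite predictor.

\begin{corollary}\label{iff}
Consider any sequence of designs, parameters and targets with $p$ bounded, and
any sequence of positive numbers $a$. The following are equivalent:
\begin{itemize}
\item[(a)] $\Phi_T=o(a)$;
\item[(b)] the excess error of scaled regression is $o(a)$ uniformly on
$N_S(\gamma)$;
\item[(c)] the excess error of some predictor is $o(a)$ uniformly on
$N_S(\gamma)$.
\end{itemize}
\end{corollary}

The choice $a=1$ corresponds to the absolute equivalence studied by DTV, and
$a=\Er^C_T$ to equivalence in ratio.

\subsection{Influence of the number of variables}

Neither power of $p$ in Theorem \ref{main} can be lowered.

\begin{theorem}\label{sharp}
Let $p$ be larger than a universal constant.
\begin{itemize}
\item[(i)] There are a design with $\Gamma=\R_+^p$, a parameter and a target
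for which $\Ex_T^{ScR}\ge cp^4\,\Phi_T>0$.
\item[(ii)] There are a design, in which $\Gamma$ is a polyhedral cone, and a
target such that every predictor satisfies
$\Ex_T(\gamma)\ge cp^2\,\Phi_T(\gamma)>0$ for some $\gamma\in\Gamma$.
\end{itemize}
\end{theorem}

Thus augmented scaled regression has the best possible worst case factor over
the designs of section \ref{model}, and plain scaled regression does not. The
reason is that the fitted mean of a sparsely populated source can be $p$ times
too small, and this mean is the denominator of the fitted share. The fictitious
points prevent this.

\subsection{Model with two effects}\label{two}

In model AIM the difficulty has a closed form. Suppose that $\alpha,\beta>0$,
that the sources have positive areas and that $x_S>0$. Recall the imbalance
index and the inhomogeneity of a target used by DTV,
\[
\Delta_A=\frac{\alpha|A|-\beta x_A}{\alpha|A|+\beta x_A},\qquad
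d_T=\frac{|T|}{|S|}-\frac{x_T}{x_S}.
\]
We add to these the dispersion of the imbalance between sources,
\[
W=\sum_i\lambda_i(\Delta_i-\Delta_\Omega)^2 .
\]

\begin{proposition}\label{closed}
If $\lambda_i\ge1$ for every source, then
\[
\Phi_T\asymp
\frac{\lambda_S^2\,d_T^2\,(1-\Delta_S^2)^2}{W+(1-\Delta_\Omega^2)^2}.
\]
\end{proposition}

This is the order of the largest excess error on $N_S(\gamma)$, both for scaled
regression and for the best method. The number of sources has no role of its
own. The sources are informative to the extent that they mix the two effects in
different proportions.

\section{Exact accuracy of scaled regression: asymptotic assessment}
\label{asympt}

We now look for exact constants when the coefficients are well determined.
Corrections for estimated parameters are classical for predictors in linear
mixed models (Prasad and Rao 1990, Das et al.\ 2004), and Spokoiny (2012) gives
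finite sample expansions of likelihood estimators on events of high
probability. The expansion below concerns the full expectation, and its
relative remainder is controlled by a single number.

\subsection{General model}

Suppose that all the $\lambda_i$ are positive and that the information matrix
$F=\sum_iz_iz_i^\top/\lambda_i$ is invertible. Let
$B(b)=\{\gamma+F^{-1/2}h:\|h\|\le b\}$, and let $R$ be the largest $b$ such
that $B(b)\subset\Gamma$. For $\Gamma=\R_+^p$ we have
$R=\min_l\gamma_l/\sqrt{(F^{-1})_{ll}}$, the smallest ratio of a coefficient to
its asymptotic standard error. Put
\[
\varepsilon=\frac p{R^2},\qquad g_T=z_T-q_Tz_S,\qquad
V_T=\Big(1+\frac1{\lambda_S}\Big)\,g_T^\top F^{-1}g_T .
\]

\begin{theorem}\label{exact}
There is a universal $c_0>0$ such that the following statements hold whenever
$\varepsilon\le c_0$.
\begin{itemize}
\item[(i)] For every target,
\[
\big|\Er_T^{ScR}-\Er_T^C-V_T\big|\le C\varepsilon^{1/2}\,V_T .
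\]
\item[(ii)] Let $B=B(\varepsilon^{1/3}R)$. For sums over any fixed family of
targets,
\[
(1-C\varepsilon^{1/3})\sum_TV_T\le
\inf_{\hat Y}\sup_{\theta\in B}\sum_T\Ex_T(\theta)\le
\sup_{\theta\in B}\sum_T\Ex^{ScR}_T(\theta)\le
(1+C\varepsilon^{1/3})\sum_TV_T .
\]
\end{itemize}
\end{theorem}

As $\varepsilon\to0$, scaled regression is therefore locally minimax with the
exact constant, at target, source and regional level. The number of variables
is allowed to grow.

DTV place no sign constraint on the fitted coefficients. The proofs of Theorem
\ref{main}(i) at $\theta=\gamma$ and of Theorem \ref{exact}(i) only use the
nonnegativity of the \emph{source} means on $\Gamma$. They apply to the
unconstrained fit as well, with $\Phi_T$ and $R$ computed on
$\{\theta:\lambda_i(\theta)\ge0\text{ for all }i\}$. This enlargement leaves
$V_T$ unchanged and can only increase $R$.

\subsection{Model with two effects}

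Let DAW and DAX denote the areal weighting predictor $Y_S|T|/|S|$ and the
dasymetric predictor $Y_Sx_T/x_S$.

\begin{corollary}\label{AIM}
In the setting of section \ref{two}, suppose that $W$ exceeds a universal
constant. Then, whatever the source means,
\begin{equation}\label{formula}
\Er_T^{ScR}=\Er^C_T+
\frac{\lambda_S(1+\lambda_S)\,d_T^2\,(1-\Delta_S^2)^2}{4W}\,(1+\eta_T),
\qquad|\eta_T|\le\frac C{\sqrt W},
\end{equation}
and Theorem \ref{exact}(ii) holds with $\varepsilon\asymp1/W$. Moreover
\[
\Ex_T^{ScR}=(1+\eta_T)\,\frac{(1+|\Delta_S|)^2}{W}\,
\min\big(\Ex_T^{DAW},\Ex_T^{DAX}\big).
\]
If the $z_i$ stay bounded and $\alpha,\beta$ are fixed, then $W$ is at least a
positive multiple of the smallest eigenvalue $\mu_n$ of $\sum_iz_iz_i^\top$.
\end{corollary}

Under the two conditions of DTV, the untruncated excess error is thus
$O(1/\mu_n)$, with leading term given by \eqref{formula}. Also, once $W$ passes
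a universal threshold, scaled regression is at least as accurate as both
weighting methods on all targets simultaneously.

\subsection{Toy example}

Keep the zones fixed, with $W>0$ and $0<q_T<1$, and multiply $(\alpha,\beta)$
by $t\to\infty$. This describes a few heavily populated sources. By
\eqref{formula},
\[
\frac{\Er_T^{ScR}}{\Er_T^C}\longrightarrow
1+\frac{\lambda_S\,d_T^2\,(1-\Delta_S^2)^2}{4W\,q_T(1-q_T)},
\]
where the right side is computed at $t=1$. The equivalence with the composite
predictor fails as soon as $d_T\ne0$. By Theorem \ref{exact}(ii), no method has
a smaller local worst case excess error to first order.

Take two sources of area $1$ with $x_1=1/2$, $x_2=3/2$, and $\alpha=\beta=t$.
Let $T\subset S_1$ have area $1/2$ and $x_T=0$. At $t=1$ we find
$\lambda_S=3/2$, $\Delta_S=q_T=1/3$, $d_T=1/2$ and $W=4/15$, so the limit is
$9/4$. This can be checked by hand. When the sign constraints are inactive,
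$\hat Y_T^{ScR}=(3Y_1-Y_2)/4$, while $\hat Y^C_T=Y_1/3$. The difference of these
two expressions is centered with variance $5t/12$, and $\Er_T^C=t/3$.

\section{Conclusion}

The cost of not knowing the coefficients is of order $\Phi_T$ on every design,
in the local minimax sense. For a bounded number of variables, scaled
regression attains this order without tuning, and it attains the exact constant
when the coefficients are well determined. With many variables, adding $p$
fictitious points gives the best possible worst case factor.

Our results assume that the Poisson model is correct, and we have not tried to
optimize the universal constants. The cone in Theorem \ref{sharp}(ii) is built
for the purpose, and we have not determined the best factor when $\Gamma$ is
required to be $\R_+^p$. For a target that meets several sources, the upper
bounds extend by adding the square roots of the excess errors of its pieces,
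but we make no optimality claim in that case.

\section{Appendix}
\subsection{Proofs}

We write $r_i(\theta)=\lambda_i(\theta)/\lambda_i$ when $\lambda_i>0$, and
$P_\theta$ for the probability function of $Y$ under $\theta$. The function $H$
satisfies the triangle inequality, and $H^2$ is convex in each argument. The
Poisson identity $\E[Y_if(Y)]=\lambda_i\E f(Y+e_i)$ (Chen 1975), applied twice,
gives
\begin{equation}\label{bias}
y_S^2P_\theta(y)=\lambda_S(\theta)P_\theta(y-e_S)
+\lambda_S(\theta)^2P_\theta(y-2e_S).
\end{equation}
With the notation $\hat\theta_j=\hat\gamma(Y+je_S)$, it follows from
\eqref{excess} that
\begin{equation}\label{shift}
\Ex_T^{(k)}=\lambda_S\,\E\big(q_T(\hat\theta_{k+1})-q_T\big)^2
+\lambda_S^2\,\E\big(q_T(\hat\theta_{k+2})-q_T\big)^2 .
\end{equation}
Even for $k=0$, we therefore only need to study fits with at least one extra
point in $S$. This point keeps the fitted mean of $S$ away from zero, which is
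why no truncation is needed.

\subsubsection{Two lemmas}

The proof of the first lemma combines concavity with the known device of
integrating the square root of the likelihood ratio over the parameter (see for
example Zhang 2006).

\begin{lemma}\label{dev}
Let $t\ge0$, $\rho=72(p+t)$ and $1\le j\le p+t$. With probability at least
$1-2e^{-t}$,
\[
H^2(\hat\theta_j,\gamma)\le\rho\qquad\text{and}\qquad
\frac1{r_S(\hat\theta_j)}\le\frac\rho{2j}.
\]
\end{lemma}

\begin{proof}
Only source means are involved, so we identify a parameter with its vector of
source means. Then $K=\{\theta\in\Gamma:H^2(\theta,\gamma)\le\rho\}$ is a
compact convex set of dimension at most $p$. The function
$L(\theta)=\ell(\theta;Y)-\ell(\gamma;Y)$ is concave and $L(\gamma)=0$. Write
$\bar\theta=(\gamma+\theta)/2$. The Poisson generating function gives, with
$0/0=0$,
\[
\E e^{L(\theta)/2}=e^{-H^2(\theta,\gamma)/2},\qquad
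\E e^{-L(\bar\theta)}=\exp\sum_i
\frac{(\lambda_i(\theta)-\lambda_i)^2}{2(\lambda_i(\theta)+\lambda_i)}
\le e^{H^2(\theta,\gamma)} .
\]
Let $U$ be uniform on $K$, and let $\E_U$ denote integration over $U$ with $Y$
fixed. By Fubini's theorem and Markov's inequality, with probability at least
$1-2e^{-t}$,
\begin{equation}\label{event}
\E_Ue^{\{L(U)+H^2(U,\gamma)\}/2}\le e^t
\qquad\text{and}\qquad \E_Ue^{-L(\bar U)}\le e^{\rho+t}.
\end{equation}
We work on this event.

Fix $\theta\in K$ and put $U_\theta=\frac{39}{40}\theta+\frac1{40}\bar U$. This
point is uniform on a copy of $K$ scaled by $1/80$ and contained in $K$. Its
density with respect to the law of $U$ is thus at most $80^p$. The first bound
in \eqref{event} and Jensen's inequality give
\[
\E_U\{L(U_\theta)+H^2(U_\theta,\gamma)\}\le2t+2p\log80\le2t+9p .
\]
Concavity, the second bound in \eqref{event} and Jensen's inequality give
\[
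\E_UL(U_\theta)\ge\tfrac{39}{40}L(\theta)-\tfrac1{40}(\rho+t).
\]
By convexity,
$H^2(U_\theta,\theta)\le\frac1{40}H^2(\bar U,\theta)\le\rho/10$, and hence
$H^2(U_\theta,\gamma)\ge\frac12H^2(\theta,\gamma)-\rho/10$. Together these
bounds yield
\[
\tfrac{39}{40}L(\theta)+\tfrac12H^2(\theta,\gamma)
\le3t+9p+\frac\rho8\le\frac\rho4\qquad\text{for all }\theta\in K.
\]
So $L\le\rho/3$ on $K$, and $L(\theta)\le-\rho/4$ when
$H^2(\theta,\gamma)=\rho$. By concavity along segments starting at $\gamma$, we
also have $L\le-\rho/4$ outside $K$.

Now $\hat\theta_j$ maximizes $L+j\log\lambda_S(\cdot)$. Let
$r=r_S(\hat\theta_j)>0$. Comparing $\hat\theta_j$ with
$(1-s)\hat\theta_j+s\gamma$ and using the concavity of $L$, we get
$j\log\{1+s(1/r-1)\}\le sL(\hat\theta_j)$ for $0<s<1$. Dividing by $s$ and
letting $s\to0$,
\[
j(1/r-1)\le L(\hat\theta_j).
\]
This shows first that $L(\hat\theta_j)\ge-j>-\rho/4$, so $\hat\theta_j\in K$.
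It then shows that $1/r\le1+\rho/(3j)\le\rho/(2j)$.
\end{proof}

\begin{lemma}\label{scale}
Let $\theta\in\Gamma$ and $\rho\ge2$. If $H^2(\theta,\gamma)\le\rho$ and
$r=r_S(\theta)>0$, then
\[
|q_T(\theta)-q_T|\le2\,\omega_T\max(1,\rho/r).
\]
\end{lemma}

\begin{proof}
Let $s=1/\max(\rho,r)\le1/2$ and $\theta_s=\gamma+s(\theta-\gamma)$. Then
$H^2(\theta_s,\gamma)\le s\rho\le1$ and $r_S(\theta_s)=1-s+sr\in[1/2,2]$, so
$\theta_s\in N_S(\gamma)$. The claim follows from the identity
\[
q_T(\theta_s)-q_T=\frac{sr}{1-s+sr}\,\big(q_T(\theta)-q_T\big).\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem \ref{main}}

(i) Let $j\ge1$ and $u\ge0$. Lemma \ref{dev} with $t=j+u$ and Lemma \ref{scale}
show that, with probability at least $1-2e^{-u}$,
\[
|q_T(\hat\theta_j)-q_T|\le\omega_T\,\frac{72^2(p+j+u)^2}{j}.
\]
Integrating this tail bound gives
$\E(q_T(\hat\theta_j)-q_T)^2\le C\omega_T^2(p+j)^4/j^2$. By \eqref{shift},
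\begin{equation}\label{point}
\Ex_T^{(k)}(\gamma)\le C\,\frac{(p+k)^4}{(1+k)^2}\,\Phi_T(\gamma).
\end{equation}
Next let $\theta\in N_S(\gamma)$ and $\theta'\in N_S(\theta)$. Then
$H^2(\theta',\gamma)\le4$ and $r_S(\theta')\ge1/4$, so
$|q_T(\theta')-q_T|\le32\,\omega_T$ by Lemma \ref{scale}. Hence
$\omega_T(\theta)\le33\,\omega_T$. As $m_S(\theta)\le4m_S$, we have
$\Phi_T(\theta)\le C\Phi_T(\gamma)$. It remains to apply \eqref{point} at
$\theta$.

(ii) The predictor $q_T(\gamma)Y_S$ has excess error
$m_S(\theta)(q_T(\theta)-q_T)^2\le4\Phi_T$ at every $\theta\in N_S(\gamma)$.
For the lower bound, fix such a $\theta$. By the Cauchy--Schwarz inequality,
\[
\sum_y\min\{P_\gamma(y),P_\theta(y)\}\ge
\frac12\Big(\sum_y\sqrt{P_\gamma(y)P_\theta(y)}\Big)^2
=\frac12e^{-H^2(\theta,\gamma)}\ge\frac1{2e}.
\]
Since $\lambda_S(\theta)\ge\lambda_S/2$, formula \eqref{bias} then gives
$\sum_yy_S^2\min\{P_\gamma(y),P_\theta(y)\}\ge m_S/(8e)$. Using
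$(a-b)^2+(a-b')^2\ge(b-b')^2/2$ in \eqref{excess}, we obtain for every
predictor
\[
\Ex_T(\gamma)+\Ex_T(\theta)\ge\frac{m_S}{16e}\,(q_T(\theta)-q_T)^2 .
\]
Take the supremum over $\theta$ and note that $32e<87$. \qed

\subsubsection{Proof of Theorem \ref{sharp}}

(i) Let $d=p-1$, $\theta=(\theta_0,\dots,\theta_d)\in\R_+^p$ and
$\sigma=\theta_1+\dots+\theta_d$. The design consists of
\begin{itemize}
\item $d$ sources with means $\theta_0/12+\theta_i$, $1\le i\le d$;
\item one source with mean $\sigma$;
\item a source $S$ formed by a target $T$ with mean $\sigma/d^2$ and another
target with mean $\theta_0$.
\end{itemize}
Take $\gamma=(1,0,\dots,0)$, so that $\lambda_S=1$ and $q_T=0$. On
$N_S(\gamma)$ we have $\sigma\le H^2(\theta,\gamma)\le1$. Hence
$0<\omega_T\le2/d^2$ and $0<\Phi_T\le8/d^4$.

Let $M=Y_1+\dots+Y_d\sim\Poi(d/12)$. The event
$\{Y_S=1,\ d/24\le M\le d/6\}$ has probability at least $1/4$ for large $d$. We
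show that $q_T(\hat\gamma)\ge c$ on this event, where $\hat\gamma=\hat\gamma(Y)$
and hats denote fitted values. If $\hat\gamma_0=0$, then $q_T(\hat\gamma)=1$.
Otherwise the derivative of $\ell$ in $\theta_0$ vanishes:
\[
\frac1{\hat\lambda_S}+\frac1{12}\sum_{i\le d:\,Y_i>0}\frac{Y_i}{\hat\lambda_i}
=\frac d{12}+1 .
\]
The derivative in $\theta_i$ is nonpositive, so
$Y_i/\hat\lambda_i\le2+d^{-2}\le3$. The sum has at most $d/6$ terms, and
therefore $\hat\gamma_0\le\hat\lambda_S\le24/d$. Optimality along the ray
through $\hat\gamma$ makes the fitted total equal to the observed total:
\[
(d/12+1)\hat\gamma_0+(2+d^{-2})\hat\sigma=M+1 .
\]
For $d\ge96$ this gives $3\hat\sigma\ge d/24-1-24/d\ge d/48$. Thus
$q_T(\hat\gamma)=\hat\sigma/(d^2\hat\lambda_S)\ge1/3456$. We conclude that
$\Ex_T^{ScR}\ge c$, which proves (i).

(ii) We hide one bit in the cosets of a binary code, as in the wire-tap scheme
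of Ozarow and Wyner (1984). Let $d=p-2$. For large $d$ there are a linear
subspace $\mathcal C_0$ of $\mathbb F_2^d$ and a coset $\mathcal C_1$ of it
such that
\begin{itemize}
\item[(a)] a word of $\mathcal C_0$ and a word of $\mathcal C_1$ always differ
in more than $d/10$ places;
\item[(b)] the restriction of a uniform word of $\mathcal C_0$, or of
$\mathcal C_1$, to any set of at most $d/10$ places is uniform.
\end{itemize}
This follows from the usual random coding argument. Let $\mathcal C_0$ be
spanned by $\lfloor d/2\rfloor$ independent uniform words, and translate it by
one more to get $\mathcal C_1$. A given nonzero word is orthogonal to
$\mathcal C_0$ with probability $2^{-\lfloor d/2\rfloor}$, and a given word lies
in $\mathcal C_1$ with probability at most $2^{-d/2}$. At most $2^{0.47d}$ words
have weight at most $d/10$. So with positive probability none of these words
lies in $\mathcal C_1$, which gives (a), and none except $0$ is orthogonal to
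$\mathcal C_0$, which gives (b).

View words as vectors of $\{0,1\}^d$. Let $\Gamma$ be the cone generated by the
vectors $(1,w,s)$ with $s\in\{0,1\}$ and $w\in\mathcal C_s$, the coordinates
being $\theta_0,\dots,\theta_{d+1}$. For each $1\le l\le d$ there is a pair of
sources with means $\theta_l/20$ and $(\theta_0-\theta_l)/20$. A last source $S$
is formed by a target $T$ with mean $\theta_{d+1}$ and another target with mean
$\theta_0-\theta_{d+1}$.

Let $\gamma=(1,w,s)$ be a generator, so that $\lambda_S=1$ and $q_T=s$. Write
$\theta\in N_S(\gamma)$ as a nonnegative combination of generators, and let
$\nu$ be the total weight of those coming from $\mathcal C_{1-s}$. By (a), the
sources with mean zero under $\gamma$ have total mean at least $\nu d/200$
under $\theta$. This total is at most $H^2(\theta,\gamma)\le1$. Hence
$|q_T(\theta)-s|=\nu/\theta_0\le400/d$, and $\Phi_T(\gamma)\le C/d^2$. A small
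move towards a generator coming from $\mathcal C_{1-s}$ shows that
$\Phi_T(\gamma)>0$.

Now draw $s$ uniformly, and then $w$ uniformly in $\mathcal C_s$. The $d$ pair
totals are $\Poi(1/20)$, $Y_S$ is $\Poi(1)$, and these variables are
independent of each other and of $(w,s)$. The data consist of these variables
and of the restriction of $w$ to the set $J$ of pairs with a nonzero total. By
Markov's inequality, $J$ has at most $d/10$ elements with probability at least
$1/2$. In that case, by (b), $s$ is still uniform given the data. The average
excess error of any predictor is therefore at least
$\frac12\cdot\frac14\,\E(Y_S^2)=\frac14$. So its excess error is at least $1/4$
at some generator. \qed

\subsubsection{Proof of Proposition \ref{closed}}

We use the coordinates $(s,\tau)$ defined by $\theta=(\alpha u_1,\beta u_2)$
with
\begin{equation}\label{coord}
u_1=1+s+(1-\Delta_\Omega)\tau,\qquad u_2=1+s-(1+\Delta_\Omega)\tau .
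\end{equation}
We have $r_i(\theta)=\frac12(1+\Delta_i)u_1+\frac12(1-\Delta_i)u_2$ and
$q_T(\theta)=x_T/x_S+d_T(1+\Delta_S)u_1/(2r_S(\theta))$. Therefore
\begin{equation}\label{rq}
r_i(\theta)=1+s+(\Delta_i-\Delta_\Omega)\tau,\qquad
q_T(\theta)-q_T=\frac{d_T(1-\Delta_S^2)\,\tau}{2r_S(\theta)} .
\end{equation}
Since $\sum_i\lambda_i(\Delta_i-\Delta_\Omega)=0$,
\begin{equation}\label{quad}
\sum_i\lambda_i(r_i(\theta)-1)^2=\lambda_\Omega s^2+W\tau^2 .
\end{equation}
As $m_S\asymp\lambda_S^2$, it suffices by \eqref{rq} to show that the supremum
of $|\tau|$ on $N_S(\gamma)$ is of order
$\tau_0=\{W+(1-\Delta_\Omega^2)^2\}^{-1/2}$.

On $N_S(\gamma)$, the assumption $\lambda_i\ge1$ forces $r_i(\theta)\le4$. So
\eqref{quad} is at most $9H^2(\theta,\gamma)\le9$, whence $|s|\le3$ and
$W\tau^2\le9$. The constraints $u_1,u_2\ge0$ then give
$(1-\Delta_\Omega^2)|\tau|\le8$. Thus $|\tau|\le C\tau_0$.

Conversely, take $s=0$ and $|\tau|=\tau_0/2$, with $\tau\Delta_\Omega\le0$. Then
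$u_1,u_2\ge1-(1-|\Delta_\Omega|)|\tau|\ge1/2$. The sum \eqref{quad} is at most
$1/4$, and it bounds both $H^2(\theta,\gamma)$ and $(r_S(\theta)-1)^2$. So this
point belongs to $N_S(\gamma)$. \qed

\subsubsection{Proof of Theorem \ref{exact}}

Write $\theta=\gamma+F^{-1/2}h$, $a_i=F^{-1/2}z_i/\lambda_i$ and $\kappa=1/R$.
Then $r_i(\theta)=1+a_i^\top h$, and this is nonnegative for $\|h\|\le R$.
Consequently
\begin{equation}\label{white}
\|a_i\|\le\kappa,\qquad\sum_i\lambda_ia_ia_i^\top=I,\qquad
\sum_i\lambda_i\|a_i\|^4\le p\kappa^2=\varepsilon .
\end{equation}
Write $F^{-1/2}g_T/\lambda_S=\sigma u$, where $\sigma\ge0$ and $u$ is a unit
vector. Then
\begin{equation}\label{share}
q_T(\theta)-q_T=\sigma\,\frac{u^\top h}{1+a_S^\top h},\qquad V_T=m_S\sigma^2 .
\end{equation}
We take $c_0$ small enough for the steps below. Note that $R^2\ge p/c_0$.

\medskip
(i) Fix $j\in\{1,2\}$, put $\tilde Y=Y+je_S$, and let $h$ and $r_i$ be the
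values corresponding to $\hat\theta_j$. By \eqref{shift} and \eqref{share}, it
is enough to prove
\begin{equation}\label{goal}
\big|\,\|u^\top h/r_S\|_{L^2}-1\,\big|\le C\sqrt\varepsilon .
\end{equation}
Define
\[
\xi_0=\sum_i(Y_i-\lambda_i)a_i,\quad A_0=\sum_i(Y_i-\lambda_i)a_ia_i^\top,\quad
\xi=\xi_0+ja_S,\quad A=A_0+ja_Sa_S^\top ,
\]
so that $\sum_i\tilde Y_ia_ia_i^\top=I+A$.

\smallskip\noindent{\it Step 1: moment bounds.}
With $H=H(\hat\theta_j,\gamma)$,
\[
H^2=\sum_i\frac{\lambda_i(a_i^\top h)^2}{(1+\sqrt{r_i})^2}
\ge\frac{\|h\|^2}{4+2\kappa\|h\|},
\qquad\text{so}\qquad\|h\|\le2H+2\kappa H^2 .
\]
Integrating the tail bounds of Lemma \ref{dev}, and using $\kappa p\le\sqrt p$,
we get
\begin{equation}\label{mom}
\|h\|_{L^8}\le C\sqrt p,\qquad\|1/r_S\|_{L^8}\le Cp .
\end{equation}
For a unit vector $v$ we have $\E(v^\top\xi_0)^2=1$ and
$\E(v^\top\xi_0)^4=3+\sum_i\lambda_i(v^\top a_i)^4\le4$. In particular
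$\|v^\top\xi\|_{L^4}\le C$.

\smallskip\noindent{\it Step 2: a likely event.}
Let $G=\{\|h\|\le R/100,\ \|\xi\|\le R/100,\ \|A\|\le1/4\}$. We claim that
\begin{equation}\label{bad}
\Pr(G^c)\le Ce^{-cR^2}.
\end{equation}
For $h$, apply Lemma \ref{dev} with $t=10^{-7}R^2\ge p$ and the bound on
$\|h\|$ in Step 1. For $\xi$ and $A$ we use Bernstein's inequality for Poisson
variables:
\[
\Pr\Big(\Big|\sum_if_i(Y_i-\lambda_i)\Big|\ge x\Big)\le
2\exp\Big(-\frac{x^2/2}{\sum_i\lambda_if_i^2+x\max_i|f_i|/3}\Big).
\]
For a unit vector $v$, apply it with $f_i=v^\top a_i$, $x=R/400$, and with
$f_i=(v^\top a_i)^2$, $x=1/16$. By \eqref{white}, both probabilities are at
most $2e^{-cR^2}$. The unit sphere has a $1/4$-net with at most $9^p$ points,
and $\|\xi_0\|$, $\|A_0\|$ are at most twice the maxima of $|v^\top\xi_0|$,
$|v^\top A_0v|$ on this net. Since $p\le c_0R^2$, a union bound gives
$\|\xi_0\|\le R/200$ and $\|A_0\|\le1/8$ outside an event of probability at
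most $Ce^{-cR^2}$. As $\|\xi-\xi_0\|\le2\kappa$ and $\|A-A_0\|\le2\kappa^2$,
this proves \eqref{bad}.

\smallskip\noindent{\it Step 3: linearization.}
On $G$ the point $\hat\theta_j$ is interior to $\Gamma$ and $|r_i-1|\le1/100$
for all $i$. The score equation $\sum_i\tilde Y_ia_i/r_i=\sum_i\lambda_ia_i$
therefore holds. Substituting $1/r_i=1-a_i^\top h+(a_i^\top h)^2/r_i$, we find
that $\zeta=h-\xi$ satisfies
\begin{equation}\label{lin}
\zeta=-A\xi-A\zeta+\sum_i\tilde Y_ia_i\frac{(a_i^\top h)^2}{r_i}.
\end{equation}
Let $Z=\sum_i\tilde Y_i(a_i^\top\xi)^4$. For any numbers $f_i$, the
Cauchy--Schwarz inequality gives
$\|\sum_i\tilde Y_ia_if_i\|^2\le\|I+A\|\sum_i\tilde Y_if_i^2$. Also
$(a_i^\top h)^2\le2(a_i^\top\xi)^2+2\kappa\|\zeta\|\,|a_i^\top\zeta|$. So the
last term of \eqref{lin} has norm at most $3\sqrt Z+3\kappa\|\zeta\|^2$. Since
$\|A\|\le1/4$ and $\kappa\|\zeta\|\le1/50$ on $G$, we obtain
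\[
\|\zeta\|\,\1_G\le2\|A\xi\|+6\sqrt Z .
\]
The Poisson identity, Step 1 and \eqref{white} give
\[
\E Z=\sum_i\lambda_i\E\big(a_i^\top(\xi+a_i)\big)^4+j\,\E(a_S^\top\xi)^4
\le C\Big(\sum_i\lambda_i\|a_i\|^4+\kappa^4\Big)\le C\varepsilon .
\]
The second and fourth cumulants of $Y_i$ both equal $\lambda_i$, so
\[
\E\|A_0\xi_0\|^2=\Big\|\sum_i\lambda_i\|a_i\|^2a_i\Big\|^2
+\sum_i\lambda_i\|a_i\|^4+\sum_{i,l}\lambda_i\lambda_l(a_i^\top a_l)^3
+\sum_i\lambda_i\|a_i\|^6 .
\]
Each of the four terms is at most $\varepsilon$ by \eqref{white}. For the first
we use the Cauchy--Schwarz inequality as above, and for the third the identity
$\sum_{i,l}\lambda_i\lambda_l(a_i^\top a_l)^2=p$. Finally,
$A\xi=A_0\xi_0+jA_0a_S+ja_Sa_S^\top\xi$, and the last two terms have second
moments at most $C\kappa^4$. Altogether,
\begin{equation}\label{zeta}
\|\zeta\1_G\|_{L^2}\le C\sqrt\varepsilon .
\end{equation}

\smallskip\noindent{\it Step 4: conclusion.}
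Let
\[
D=\frac{u^\top h}{r_S}-u^\top\xi
=\frac{u^\top\zeta-(u^\top\xi)(a_S^\top h)}{r_S}.
\]
The second expression, with \eqref{zeta} and Step 1, gives
$\|D\1_G\|_{L^2}\le C\sqrt\varepsilon+C\kappa\sqrt p\le C\sqrt\varepsilon$. The
first expression and \eqref{mom} give $\|D\|_{L^4}\le Cp^{3/2}\le CR^3$. By
\eqref{bad},
\[
\|D\1_{G^c}\|_{L^2}\le\|D\|_{L^4}\Pr(G^c)^{1/4}\le CR^3e^{-cR^2}
\le C\kappa\le C\sqrt\varepsilon .
\]
Since $\E(u^\top\xi)^2=1+j^2(u^\top a_S)^2\in[1,1+4\kappa^2]$, the bound
\eqref{goal} follows.

\medskip
(ii) Put $\delta=\varepsilon^{1/3}$. For $\theta\in B$ we have
$|r_i(\theta)-1|\le\delta$ for all $i$. Hence $m_S(\theta)=(1+O(\delta))m_S$,
the matrix $F(\theta)$ lies between $F/(1+\delta)$ and $F/(1-\delta)$, and
$R(\theta)\ge R/2$. By \eqref{share},
\[
\|F^{-1/2}(g_T(\theta)-g_T)\|=|q_T(\theta)-q_T|\,\lambda_S\|a_S\|
\le2\delta\,\|F^{-1/2}g_T\| .
\]
So $V_T(\theta)\le(1+C\delta)V_T$. After dividing $c_0$ by $4$ we may apply (i)
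at every $\theta\in B$, and this gives the upper bound.

For the lower bound, put $b=\delta R/\sqrt p=\delta^{-1/2}$. Give $h$ the prior
density $\varphi$ proportional to $\prod_l\cos^2(\pi h_l/(2b))$ on $[-b,b]^p$.
Then $\theta\in B$, and the information matrix of $\varphi$ is $\pi^2\delta I$.
Consider the law $Q_h(y)=y_S^2P_\theta(y)/m_S(\theta)$. For any predictor,
\[
\Ex_T(\theta)\ge m_S(\theta)\,\E_{Q_h}\big(\hat Y_T/Y_S-q_T(\theta)\big)^2 .
\]
The van Trees inequality (Gill and Levit 1995), for the derivative $\partial_u$
with respect to $h$ in the direction $u$, states that
\[
\int\E_{Q_h}\big(\hat Y_T/Y_S-q_T(\theta)\big)^2\varphi(h)\,dh\ge
\frac{\big(\int\partial_uq_T(\theta)\,\varphi(h)\,dh\big)^2}
{\int\E_{Q_h}(\partial_u\log Q_h)^2\varphi(h)\,dh+\pi^2\delta}.
\]
It applies because $Q_h$ and $q_T$ are smooth in $h$, the support of $Q_h$ is
fixed, and $\varphi$ vanishes on the boundary of the cube. By \eqref{share},
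$\partial_uq_T(\theta)\ge(1-C\delta)\sigma$. By \eqref{bias}, the coordinates
of $Y$ are independent under $Q_h$. They keep their Poisson laws, except that
$Y_S$ is increased by an independent variable with values in $\{1,2\}$. Hence
\[
\E_{Q_h}(\partial_u\log Q_h)^2
=\sum_i\frac{(u^\top a_i)^2}{r_i(\theta)^2}\,\mathrm{Var}_{Q_h}(Y_i)
\le\frac1{1-\delta}+\frac{\kappa^2}{4(1-\delta)^2}\le1+C\delta .
\]
We obtain $\int\Ex_T(\theta)\varphi(h)\,dh\ge(1-C\delta)V_T$. The prior is the
same for all targets, so these inequalities can be added. \qed

\subsubsection{Proof of Corollary \ref{AIM}}

Both $R$ and $V_T=m_S\nabla q_T^\top F^{-1}\nabla q_T$ are unchanged by an
invertible affine change of parameter, so we may use the coordinates
\eqref{coord}. Formulas \eqref{rq} and \eqref{quad} do not require
$\lambda_i\ge1$. By \eqref{quad}, the information matrix is
$\mathrm{diag}(\lambda_\Omega,W)$. By \eqref{rq},
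\[
V_T=\frac{m_S\,d_T^2\,(1-\Delta_S^2)^2}{4W}.
\]
The constraints $u_1,u_2\ge0$ give
$R^{-2}=1/\lambda_\Omega+(1+|\Delta_\Omega|)^2/W$. Since $|\Delta_i|\le1$, we
have $W\le\lambda_\Omega(1-\Delta_\Omega^2)$, and therefore
\[
W/4\le R^2\le W .
\]
Thus $\varepsilon\asymp1/W$, and Theorem \ref{exact} gives \eqref{formula}. The
comparison with the weighting methods follows from
\[
\Ex_T^{DAW}=\tfrac14m_Sd_T^2(1-\Delta_S)^2,\qquad
\Ex_T^{DAX}=\tfrac14m_Sd_T^2(1+\Delta_S)^2,
\]
which are instances of \eqref{excess}. Finally, if $\lambda_i\le M$ for all
$i$, the smallest eigenvalue of $F$ is at least $\mu_n/M$. Hence
$W\ge R^2\ge\min(\alpha,\beta)^2\mu_n/M$. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Arambepola, R., Lucas, T.C.D., Nandi, A.K., Gething, P.W. and Cameron, E.
(2020). A simulation study of disaggregation regression for spatial disease
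mapping. arXiv:2005.03604.
\item Cai, T.T. and Low, M.G. (2015). A framework for estimation of convex
functions. {\it Statistica Sinica} 25, 423--456.
\item Chen, L.H.Y. (1975). Poisson approximation for dependent trials.
{\it Annals of Probability} 3, 534--545.
\item Das, K., Jiang, J. and Rao, J.N.K. (2004). Mean squared error of
empirical predictor. {\it Annals of Statistics} 32, 818--840.
\item Do, V.H., Thomas-Agnan, C. and Vanhems, A. (2015). Accuracy of areal
interpolation methods for count data. {\it Spatial Statistics} 14, 412--438.
arXiv:1501.07506.
\item Donoho, D.L. and Liu, R.C. (1991). Geometrizing rates of convergence, II.
{\it Annals of Statistics} 19, 633--667.
\item Flowerdew, R., Green, M. and Kehris, E. (1991). Using areal interpolation
methods in geographic information systems. {\it Papers in Regional Science} 70,
303--315.
\item Gill, R.D. and Levit, B.Y. (1995). Applications of the van Trees
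inequality: a Bayesian Cram\'er--Rao bound. {\it Bernoulli} 1, 59--79.
\item Goodchild, M.F. and Lam, N.S.-N. (1980). Areal interpolation: a variant
of the traditional spatial problem. {\it Geo-Processing} 1, 297--312.
\item Jobanputra, C., Vollmer, S. and Gro{\ss}mann, G. (2026). Puffin:
probabilistic learning of spatial detail from coarse observations.
arXiv:2610.11914.
\item Juditsky, A. and Nemirovski, A. (2009). Nonparametric estimation by
convex programming. {\it Annals of Statistics} 37, 2278--2300.
\item Juditsky, A. and Nemirovski, A. (2018). Near-optimal recovery of linear
and $N$-convex functions on unions of convex sets. arXiv:1804.00355.
\item Ozarow, L.H. and Wyner, A.D. (1984). Wire-tap channel II. {\it AT\&T Bell
Laboratories Technical Journal} 63, 2135--2157.
\item Prasad, N.G.N. and Rao, J.N.K. (1990). The estimation of the mean squared
error of small-area estimators. {\it Journal of the American Statistical
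Association} 85, 163--171.
\item Sadahiro, Y. (1999). Accuracy of areal interpolation: a comparison of
alternative methods. CSIS Discussion Paper 9, University of Tokyo.
\item Spokoiny, V. (2012). Parametric estimation. Finite sample theory.
{\it Annals of Statistics} 40, 2877--2909.
\item Villejo, S.J., Diggle, P., Lindgren, F., Rue, H., Li, G., White, E.,
Wade, M. and Blangiardo, M. (2026). Spatially continuous modelling of
aggregated outcome data. arXiv:2604.15452.
\item Wu, Y., Lindgren, F. and Hanson, H.A. (2026). Areal disaggregation: a
small area estimation perspective. arXiv:2603.04246.
\item Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: analysis of
minimum information complexity density estimation. {\it Annals of Statistics}
34, 2180--2210.
\end{list}}

\end{document}
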